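# Optimal Counterfactual Explanations Overfit Isolation Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact methods for counterfactual explanation enforce plausibility by requiring a large average depth in an isolation forest. The forest is random, and an exact solver will find the points where its noise is most favorable. We determine how much the solver gains. Consider $T$ trees grown on $n$ points each with depth limit $D$, and let $s$ of the $p$ features be mutable. In fixed dimension, the gain is asymptotically $\min(D,2\log n)\sqrt{s/(pT)}$ for every positive Lipschitz density, and it is available in every small neighborhood. Consequently, $T\gg\log n$ trees score any given point accurately, yet the plausibility constraint is asymptotically void while $T\ll\log^2 n$. Even with many more trees, an optimal explanation limited only by plausibility is rejected by a retrained forest with probability tending to one. Finally, we give a correction of the leaf coefficients that removes the effect to leading order and adds nothing to the size of the optimization model.

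## 1. Introduction

A counterfactual explanation tells a person which change of features would reverse an automated decision. The advice is useful only if the proposed profile resembles those of people who obtain the desired outcome. Parmentier and Vidal (2021) express this requirement inside their mixed-integer model, OCEAN. They train an isolation forest on the target class and bound the average depth of the explanation from below. The bound is calibrated to accept 90% of the class.

This gives the forest an unusual task. An outlier detector normally scores points that were chosen without looking at it. Here, a solver sees every tree and returns the cheapest point that the forest accepts. Three questions follow:

- (a) How much of the plausibility of an optimal explanation is due to the noise of the forest?
- (b) How many trees are needed for the constraint to have any effect?
- (c) Since every tree enlarges the model, can the noise be removed without adding trees?

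Selecting the best of many noisy estimates is known to create a bias, called the optimizer's curse (Smith and Winkler, 2006). Its size depends on how the estimates are correlated. For isolation forests, we can compute it exactly to first order.

**The contributions are as follows.**

1. We find the largest gap between a finite and an infinite isolation forest, with its leading constant. The result covers any fixed dimension, fully grown and depth-limited trees, and immutable features (Theorem 1).
2. We show that optimal explanations limited only by plausibility use this entire gap. This gives the exact safety margin, and a transition at $T\asymp\log^2 n$ between a void constraint and a faithful one (Theorem 2).
3. We construct leaf coefficients that estimate the same infinite-forest score, uniformly, once $T\gg\log n\,(\log\log n)^2$ (Theorem 3).

## 2. Background

### 2.1 Isolation Forests

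An isolation tree (Liu et al., 2008) is grown on $n$ points of $[0,1]^p$. At each node, it draws a uniform feature, then a uniform threshold between the extreme values of that feature among the points of the node. A node is a leaf if it holds one point or has depth $D\in\mathbb N\cup\{\infty\}$. Each node corresponds to a box of $[0,1]^p$.

A leaf $v$ holding $n_v$ points has coefficient
$$h_v=\operatorname{depth}(v)+\kappa(n_v),\qquad \kappa(j)=2\sum_{i=2}^{j}\frac1i .$$
For fully grown trees, this is just the depth. Let $h(x)$ be the coefficient of the leaf containing $x$. The score of the forest, $H(x)$, is the average of $h(x)$ over $T$ trees. The score of the infinite forest is $m(x)=\mathbb E\,h(x)$, where the expectation covers both the sample and the cuts.

**Assumptions.** The target class has a Lipschitz density $g\ge g_0>0$ on $[0,1]^p$, and the trees use independent samples from it. This holds for disjoint subsamples of a training set. Write $L=\log n$. We fix $p$ and $g$, and let $n\to\infty$ with
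$$T\to\infty,\qquad T=n^{o(1)},\qquad D\ge\gamma L\ \text{ for a fixed }\gamma>0.$$
Both $D=\infty$ and the usual limit $D=\lceil\log_2 n\rceil$ are allowed. "With high probability" (w.h.p.) means with probability tending to one.

### 2.2 Plausible Counterfactual Explanations

Fix $\eta\in(0,1/2)$ and an origin $\hat x$ in $\Omega=[\eta,1-\eta]^p$. The first $s\ge1$ features are mutable, so the search takes place in
$$X=\{x\in\Omega: x_i=\hat x_i\text{ for all }i>s\}.$$
A *cube* of $X$ is an axis-parallel $s$-dimensional cube contained in $X$. Let $\mathcal S\subseteq X$ be the set of actionable points that receive the desired class. The classifier is arbitrary. For a fixed norm and a threshold $\delta$, which may depend on the forest, the problem is
$$\min\ \|x-\hat x\|\qquad\text{s.t.}\qquad x\in\mathcal S,\quad H(x)\ge\delta. \tag{1}$$
Leaves are not closed, so we call a feasible point *optimal* if its cost is within $1/n$ of the infimum.

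**Related studies.** The constraint $H(x)\ge\delta$ comes from Parmentier and Vidal (2021), and is also used by Forel et al. (2022) and Khouna et al. (2026). Forel et al. are closest in motivation. They observe that optimal explanations often lose their validity when a randomized *classifier* is retrained. They propose a safety margin and prove guarantees for convex base learners, a class that excludes isolation trees.

Morales et al. (2020) and Pelletier (2024) study the limit of the isolation score as trees are added. Zheng et al. (2025) bound the deviation at a fixed point through Hoeffding's inequality. Jain et al. (2026) obtain sharp means and variances at fixed points in dimension one. These results do not describe a point selected by looking at the forest. For regression forests on a fixed sample, Scornet (2016) proves a uniform central limit theorem, without evaluating the supremum of the limit process. The classical single-tree analogue of our question is the height of a random binary search tree (Devroye, 1986).

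Union bounds give upper estimates for the uniform error of a forest. To our knowledge, neither the exact constant nor a matching lower bound was known for isolation forests.

**Borrowed tools.** We compare isolation trees with the data-independent trees studied by Arlot and Genuer (2014) and Scornet (2016). The former also analyze the product of the distances from a point to opposite faces of its cell. In dimension one, our random walk is a form of the record representation of depths (Devroye, 1988). The lower bound adapts the multiscale second-moment method of Kistler (2015). The correction is a martingale control variate, in the spirit of Henderson and Glynn (2002). Cortes (2021) has also used the geometry of the cells, to define a different outlier score.

## 3. Methodology

We first identify the source of the noise. We then compute its maximum, derive the consequences for Problem (1), and remove it. All proofs are in the supplementary material.

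### 3.1 Depth as a Random Walk

For a point $x$ in a box $B$, let $a_i$ and $b_i$ be its distances to the two faces orthogonal to feature $i$. Define
$$\Phi(B,x)=\sum_{i=1}^p\log(a_ib_i).$$
A uniform cut of $B$ lowers $\Phi$ by a standard exponential variable, wherever $x$ lies. We use this to show that $h(x)-2L$ is a stopped centered random walk, plus a remainder of constant order. The walk has unit-variance steps, and their number is about
$$d=\min(D,2L).$$
Two auxiliary estimates follow, uniformly for $x\in\Omega$:
$$m(x)=2L+O(1),\qquad \operatorname{Var}H(x)=O(L/T). \tag{2}$$
Thus the true scores lie in a window of bounded width, and $T\gg L$ trees estimate any one of them with vanishing error.

### 3.2 The Largest Gain

Two points at distance $e^{-u}$ share about $2pu$ steps of their walks. The set $X$ therefore contains about $e^{sd/(2p)}$ distinguishable points, each with a score of variance about $d/T$. The maximum of that many independent Gaussian errors would be about
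$$\Delta=d\sqrt{\frac{s}{pT}}. \tag{3}$$
The actual errors are strongly correlated, but they reach the same value.

**Theorem 1.** *Fix $\varepsilon>0$ and a sequence $\varrho=n^{-o(1)}$. With high probability:*

- *(i) $|H(x)-m(x)|\le(1+\varepsilon)\Delta$ for all $x\in X$;*
- *(ii) every cube of $X$ with side $\varrho$ contains a point $x$ with $H(x)-m(x)\ge(1-\varepsilon)\Delta$.*

For fully grown trees with all features mutable, $\Delta=2\log n/\sqrt T$, whatever the density and the dimension. In dimension one, the density enters $m$ through the term $2\log g(x)$ (Jain et al., 2026). There, the gain compensates for a density that is too low by a factor $n^{1/\sqrt T}$.

### 3.3 Consequences for Optimal Explanations

Let $r=(TL)^{-2}$. Call an optimal explanation $x^*$ *interior* if $\|x^*-\hat x\|_\infty\ge r$ and if changing each mutable feature by at most $r$ keeps it in $\mathcal S$. Only the plausibility constraint stops such an explanation from moving toward the origin.

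**Theorem 2.** *Fix $\varepsilon>0$ and $\alpha>0$. With high probability, the following hold for all $\mathcal S$ and $\delta$ simultaneously.*

- *(i) Every interior optimal explanation satisfies $|m(x^*)-(\delta-\Delta)|\le\varepsilon\Delta$.*
- *(ii) An independent forest with the same parameters and threshold accepts any given such $x^*$ with probability $O(1/L)$.*
- *(iii) If $T=o(L^2)$ and $\{H\ge\delta\}$ has probability at least $\alpha$ under $g$, then every cube of $X$ with side $r$ contains a point with $H(x)\ge\delta$.*

By Theorem 1(i), raising the threshold from $\delta$ to $\delta+(1+\varepsilon)\Delta$ guarantees a true score of at least $\delta$. By Theorem 2(i), a margin of $(1-\varepsilon)\Delta$ fails to do so for every interior optimum.

Part (iii) says that the constraint is void when $T=o(L^2)$. For example, if $\mathcal S$ is a fixed finite union of $s$-dimensional boxes, the optimal cost converges in probability to the cost without any plausibility constraint. In the range $L\ll T\ll L^2$, this happens although the forest scores a random test point accurately.

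### 3.4 Corrected Leaf Coefficients

The random walk has mean zero and can be read from the boxes of the tree, so it can be subtracted. To keep one coefficient per leaf, we stop the walk a little early and evaluate it at the center of the leaf.

Fix a constant $K$, and let $M=(TL)^K$ and $k_0=\lfloor(\log M)/10\rfloor$. For a leaf $v$, let $z_v$ be the center of its box. Let $v^\circ$ be the first node on the path to $v$ that has volume at most $M/n$ or depth $D-k_0$. If there is none, take $v^\circ=v$. Define $\tilde h_v$ by clipping
$$h_v-\operatorname{depth}(v^\circ)-\Phi(B_{v^\circ},z_v)+\Phi([0,1]^p,z_v) \tag{4}$$
to the interval $[2L-K\log M,\ 2L+K\log M]$. Let $\tilde H$ be the forest score with these coefficients.

**Theorem 3.** *If $K$ is a sufficiently large constant, then w.h.p.*
$$\sup_{x\in\Omega}|\tilde H(x)-m(x)|=O\!\left(\log(TL)\sqrt{L/T}\right).$$
*In particular, the error vanishes when $T\gg L(\log L)^2$.*

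The coefficients are computed in one pass over the trees. In OCEAN, they replace the leaf depths in a single linear constraint. Table 1 compares the two versions.

**Table 1.** Behavior of the plausibility constraint. In all three rows, $H$ scores any fixed point accurately.

| Number of trees | Original coefficients | Corrected coefficients |
|---|---|---|
| $L(\log L)^2\ll T\ll L^2$ | constraint is void | uniform error $\to0$ |
| $T\sim t\,d^2$, with $t$ fixed | uniform error $\to\sqrt{s/(pt)}$ | uniform error $\to0$ |
| $T\gg L^2$ | uniform error $\to0$ | uniform error $\to0$ |

## 4. Discussion

A forest that is large enough to detect outliers can be too small to constrain an exact solver. Equation (3) gives the score that the solver extracts from the noise, and hence the margin that must be added to the threshold. Equation (4) removes the leading part of this noise.

The results are asymptotic, and we report no experiments. For $n=256$, $D=8$, $T=100$ and $s=p$, Equation (3) gives $0.8$ levels of depth, but we have not bounded the lower-order terms at that size. The analysis assumes numerical features, independent samples, and a search region away from the boundary of the support. Natural next steps are to treat heavily overlapping subsamples, to let $p$ grow with $n$, and to find the constant for a bounded number of trees.

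## Supplementary Material – Proofs

The positive constants $c$ and $C$ may change from line to line. They may depend on $p,g,\eta,\gamma$ and on a fixed accuracy $\varepsilon$, but not on $n$, $T$ or the points considered. We take $n$ large. A family of variables $Y$ has *exponential tails* if $\mathbb P(|Y|>u)\le Ce^{-cu}$ for all $u\ge0$.

### A. The Ideal Tree

The *ideal tree* is an infinite tree with root $[0,1]^p$. Each box is cut, independently, on a uniform feature at a uniform point of its side. Let $\mathcal F_j$ be generated by the first $j$ levels of cuts.

For $x\in\Omega$, let $B_j$ be the box of depth $j$ containing $x$, and let $a_{ij},b_{ij}$ be the distances from $x$ to its faces. Define
$$\mu_j=n|B_j|,\qquad W_j(x)=j+\Phi(B_j,x)-\Phi(B_0,x),\qquad V_j=\sum_{i=1}^p\frac{a_{ij}+b_{ij}}{\sqrt{a_{ij}b_{ij}}}.$$
With $e_j=2\log|B_j|-\Phi(B_j,x)$, we have
$$j+2\log\mu_j=2L+W_j(x)+\Phi(B_0,x)+e_j,\qquad 0\le e_j\le2p\log V_j. \tag{5}$$
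If $U$ is the relative position of the cut, then $\mu_{j+1}/\mu_j$ lies between $\min(U,1-U)$ and $\max(U,1-U)$. Hence
$$\mathbb E[\mu_{j+1}\mid\mathcal F_j]\le\tfrac34\mu_j,\qquad \mathbb P(\mu_{j+1}<t\mu_j\mid\mathcal F_j)\le2t. \tag{6}$$
For $M\ge1$, define the stopping time $\sigma(M)=\min(D,\min\{j:\mu_j\le M\})$.

**Lemma 1.**

- *(a) $W_{j+1}-W_j=1-\xi_{j+1}$, where $\xi_{j+1}$ is standard exponential and independent of $\mathcal F_j$ and of the feature drawn. Given $\mathcal F_j$, two points in different boxes of depth $j$ have independent future increments.*
- *(b) Fix $\varepsilon>0$, and let $j\le4L$. With probability at least $1-n^{-c}$, all $a_{ij}$ and $b_{ij}$ lie between $e^{-(j+\varepsilon d)/(2p)}$ and $e^{-(j-\varepsilon d)/(2p)}$.*
- *(c) For any depth limit, $1\le M\le n$, $\lambda>0$ and $0<t\le1$,*
$$\mathbb E\sum_{j<\sigma(M)}\mu_j^{-\lambda}\le C_\lambda M^{-\lambda},\qquad \mathbb P(\mu_{\sigma(M)}<tM)\le Ct,\qquad \mathbb E\,V_{\sigma(M)}^{1/2}\le C.$$

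**Proof.** (a) Let $a,b$ be the distances along the feature drawn. With probability $a/(a+b)$, the cut multiplies $a$ by a uniform variable. Otherwise it does the same to $b$. In both cases $ab$ is multiplied by a uniform variable. Different boxes use independent cuts.

(b) Put $\zeta=\sqrt{a/b}+\sqrt{b/a}\ge2$. Since $\mathbb EU^{1/2}=2/3$ and $\mathbb EU^{-1/2}=2$, the mean of $\zeta$ after the cut is $\frac23\zeta+\frac8{3\zeta}$. Therefore
$$\mathbb E[V_{j+1}\mid\mathcal F_j]\le\Big(1-\frac1{3p}\Big)V_j+\frac43,\qquad\text{so that}\qquad\sup_j\mathbb EV_j\le C. \tag{7}$$
By Markov's inequality, $|\log(a_{ij}/b_{ij})|\le2\log V_j\le\varepsilon d/(2p)$, except with probability $n^{-c}$. By (a), $-\log(a_{ij}b_{ij})$ is a bounded term plus a sum of $j$ i.i.d. variables with mean $1/p$ and exponential tails. By Chernoff's bound, it is within $\varepsilon d/(2p)$ of $j/p$, except with probability $n^{-c}$. The two estimates give (b).

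(c) The sequence $\mu_j$ decreases, and each step multiplies it by at most $3/4$ with conditional probability at least $1/2$. It thus spends an expected number of at most six steps in each interval $(2^iM,2^{i+1}M]$. Summing over $i\ge0$ gives the first bound. By (6),
$$\mathbb P(\mu_{\sigma(M)}<tM)\le\mathbb E\sum_{j<\sigma(M)}2tM/\mu_j\le Ct.$$

For the last bound, choose $\lambda>0$ so small that $(1-\frac1{3p})\,\mathbb E\min(U,1-U)^{-2\lambda}\le1$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[V_{j+1}^{1/2}\mu_{j+1}^{-\lambda}\mid\mathcal F_j\big]\le\big(V_j^{1/2}+C\big)\mu_j^{-\lambda}.$$
Optional stopping, Fatou's lemma and the first bound give $\mathbb E[V_{\sigma(M)}^{1/2}\mu_{\sigma(M)}^{-\lambda}]\le CM^{-\lambda}$. This controls the contribution of the event $\mu_{\sigma(M)}\le M$. On its complement, $\sigma(M)=D$ and (7) applies. ∎

### B. Coupling with the Isolation Tree

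Draw the sample independently of the ideal tree. Down to depth $D$, the isolation tree copies the ideal cuts as long as they leave sample points on both sides. Consider the first node of a branch where this fails. If it holds one point, it is a leaf. Otherwise, keep the feature, redraw the threshold uniformly in the range of the data, and grow the subtree with fresh randomness. A uniform threshold conditioned to fall in the range of the data is uniform in that range, so this tree has the correct law.

Given $\mathcal F_j$, the cut of $B_j$ leaves one side empty with probability at most $2\int_0^1e^{-g_0\mu_ju}\,du\le C/\mu_j$. Lemma 1(c) then gives
$$\mathbb P\big(\text{the isolation tree does not copy }B_0,\dots,B_{\sigma(M)}\big)\le C/M. \tag{8}$$

**Lemma 2.** *Let $\sigma=\sigma(1)$. Then $h(x)=2L+W_\sigma(x)+R(x)$, where $R$ has exponential tails.*

**Proof.** By (5) and Lemma 1(c), it suffices to treat $R'=h(x)-\sigma-2\log\mu_\sigma$. Fix $u\ge1$ and put $\tau=\sigma(e^u)$. We show that $|R'|\le Cu$ after discarding events of probability $O(e^{-u})$. By (8), we may assume that the isolation tree copies the path to $B_\tau$.

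*Case $\mu_\tau>e^u$.* Then $\tau=\sigma=D$, and $B_\tau$ is a leaf. Given the ideal tree, its number of points is binomial with mean between $g_0\mu_\tau$ and $C\mu_\tau$. By Chebyshev's inequality, we may assume that this number is within a factor two of its mean. Since $\kappa(j)=2\log j+O(1)$, we get $R'=O(1)$.

*Case $\mu_\tau\le e^u$.* By (6), $\mathbb P(\sigma-\tau>j\mid\mathcal F_\tau)\le e^u(3/4)^j$. Together with Lemma 1(c), this lets us assume that $0\le\sigma-\tau\le Cu$ and $|\log\mu_\sigma|\le u$. It remains to bound $h(x)-\tau$, which is nonnegative.

Given $\mathcal F_\tau$, the box $B_\tau$ holds $O(e^u)$ points in expectation. The expected number of pairs of them that differ, in some feature, by less than $e^{-3u}$ times the side of $B_\tau$ is $O(e^{-u})$. We may thus assume that there are at most $e^{2u}$ points and no such pair.

In any descendant of $B_\tau$ holding at least two points, the bounding box of these points then has volume at least $e^{-3pu}|B_\tau|$. Given the sample and the past, each cut of the isolation tree multiplies this volume by at most $\max(U,1-U)$, with $U$ uniform. The path of $x$ therefore makes more than $j$ further cuts with probability at most $e^{3pu}(3/4)^j$. We may assume that it makes at most $Cu$. Finally, $\kappa(n_v)\le2\log n_v\le4u$. ∎

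**Proof of (2).** By (6), $\mathbb P(\sigma>j)\le n(3/4)^j$, so $\mathbb E\sigma=O(L)$. For every stopping time $\tau\le\sigma$, Wald's identities give
$$\mathbb EW_\tau=0,\qquad \mathbb EW_\tau^2=\mathbb E\tau=O(L). \tag{9}$$
With Lemma 2, this yields $m(x)=2L+O(1)$ and $\mathbb E(h(x)-2L)^2=O(L)$. ∎

**Lemma 3.** *Let $G$ be a regular grid subdividing $X$, with mesh between $n^{-12}/2$ and $n^{-12}$. With high probability, every $x\in X$ lies in the same $T$ leaves as some $x'\in G$ with $|m(x)-m(x')|=O(n^{-3})$.*

**Proof.** Except with probability $O(n^{-4})$, any two points of a sample differ by at least $n^{-6}$ in every feature. Given such samples, each threshold has density at most $n^6$, conditionally on those drawn earlier. The forest has fewer than $n^2$ thresholds, so w.h.p. no two are within $n^{-11}$ of each other. Each mutable coordinate of $x$ can then be rounded up or down to the grid without crossing a threshold.

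The same density bound shows that a tree separates two fixed points at distance at most $n^{-12}$ with probability $O(n^{-4})$. Since $0\le h\le2n$, their means differ by $O(n^{-3})$. ∎

### C. Proof of Theorem 1

Fix an integer $J\ge5$, and put
$$\varepsilon=1/J,\qquad\beta=\sqrt{s/p},\qquad\ell=\lfloor d/J\rfloor,\qquad k=(J-1)\ell.$$
We prove both claims with relative error $O(\sqrt\varepsilon)$, where the implied constant does not depend on $J$. This suffices because $J$ is arbitrary.

A bar denotes an average over the $T$ trees. One increment of $W$ has logarithmic moment generating function $\psi(\theta)=\theta-\log(1+\theta)$. We have $\psi(\theta)\sim\theta^2/2$ at zero, and $0\le\psi(\theta)\le\theta^2$ for $|\theta|\le1/2$.

**Step 1: Two union bounds.** Let $G'\subset X$ be any deterministic set of at most $n^{13p}$ points.

**(U1)** If the single-tree variables $Y(x)$ are centered and have exponential tails, Bernstein's inequality gives, w.h.p.,
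$$\max_{G'}|\bar Y|=O\big(\sqrt{L/T}+L/T\big)=o(\Delta).$$

**(U2)** Let $Y=W_\tau-W_j$, where $j$ is deterministic and $\tau$ is a stopping time in $[j,j+3\varepsilon d]$. Then $\mathbb Ee^{\theta Y}\le e^{3\varepsilon d\theta^2}$ for $|\theta|\le1/2$. Taking $\theta=\pm(\varepsilon T)^{-1/2}$ gives
$$\mathbb P\big(|\bar Y|>C_0\sqrt\varepsilon\,\Delta\big)\le2e^{-(C_0\beta-3)d}.$$
Since $d\ge\min(\gamma,2)L$, there is a $C_0$ independent of $J$ such that $\max_{G'}|\bar Y|\le C_0\sqrt\varepsilon\,\Delta$ w.h.p.

**Step 2: Reduction to a fixed depth.** Let $k'=\min(D,\lceil(1+\varepsilon)d\rceil)$, and let $\sigma'$ be $\sigma$ clipped to $[k,k']$. Apply Lemma 1(b) with $\varepsilon/2$. Except with probability $n^{-c}$, we have $\mu_k>1$. If $k'<D$, then $d=2L$ and likewise $\mu_{k'}<1$. Hence $\mathbb P(\sigma\ne\sigma')\le n^{-c}$.

For $\tau\in\{k,\sigma',\sigma\}$,
$$\mathbb P(|W_\tau|>u)\le\mathbb P(\tau>u/2)+\mathbb P\Big(\sum_{j\le u/2}\xi_j>u\Big)\le n^Ce^{-cu}.$$
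Suppose that $Y$ is a difference of two such variables and that $|Y|\le1$ except with probability $n^{-c}$. Then
$$\mathbb P(|Y|>u)\le\min(n^{-c},\,n^Ce^{-cu})\qquad(u\ge1). \tag{10}$$
A weighted geometric mean of the two bounds eliminates $n$, so $Y$ has exponential tails. This applies to $W_\sigma-W_{\sigma'}$.

By Lemma 2 and (9),
$$h-m=W_k+(W_{\sigma'}-W_k)+(W_\sigma-W_{\sigma'}+R-\mathbb ER),$$
and all three terms are centered. Applying (U2) to the second and (U1) to the third gives, w.h.p.,
$$\max_{G'}|H-m-\bar W_k|\le\big(C_0\sqrt\varepsilon+o(1)\big)\Delta. \tag{11}$$

**Step 3: Upper bound.** Take a grid $G_0$ of $X$ with mesh at most $e^{-d/(2p)}$ and $O(e^{\beta^2d/2})$ points. Let $\pi x\in G_0$ be nearest to $x$. By Lemma 1(b) with $\varepsilon/2$, except with probability $n^{-c}$, every distance from $x$ to a face of $B_k$ exceeds the mesh by a factor $e^{\varepsilon d/(4p)}$. In that case $\pi x\in B_k$ and $|W_k(x)-W_k(\pi x)|\le1$. By (10) and (U1), w.h.p.,
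$$\max_{x\in G}|\bar W_k(x)-\bar W_k(\pi x)|=o(\Delta).$$

From now on, let $\theta=\beta/\sqrt T$, so that $T\psi(\pm\theta)\to\beta^2/2$. For $z\in G_0$, Chernoff's bound gives
$$\mathbb P(|\bar W_k(z)|>\Delta)\le2e^{-\beta^2d+\beta^2k/2+o(L)}\le e^{-(1+\varepsilon)\beta^2d/2+o(L)}.$$
The sum over $G_0$ tends to zero. With (11) and Lemma 3, this proves (i).

**Step 4: First moment.** Divide $X$ into $n^{o(1)}$ equal cubes with side between $\varrho/4$ and $\varrho/2$. Every cube with side $\varrho$ contains one of them. In each, place a grid $Z$ of mesh $e^{-J\ell/(2p)}$. These grids have at most $n^{1+o(1)}$ points in total, so Steps 1 and 2 apply to their union. Fix one grid $Z$.

*Block* $j$ consists of steps $(j-1)\ell+1,\dots,j\ell$. For $z\in Z$, let $A(z)$ be the event that, in each block $j=3,\dots,J-1$, the increments of $W(z)$ over all trees sum to at least $\beta\ell\sqrt T$. On this event,
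$$\bar W_k(z)-\bar W_{2\ell}(z)\ge(1-3\varepsilon-o(1))\Delta. \tag{12}$$

We use the moderate deviation theorem (Dembo and Zeitouni, 1998, Theorem 3.7.1). Let $S_N$ be a sum of $N$ i.i.d. centered variables with variance one and a finite moment generating function near zero. Then $\log\mathbb P(S_N\ge t\sqrt N)\sim-t^2/2$ whenever $t\to\infty$ and $t=o(\sqrt N)$.

With $N=\ell T$ and $t=\beta\sqrt\ell$, one block succeeds with probability $q=e^{-\beta^2\ell/2+o(L)}$. By Lemma 1(a), every $A(z)$ has the same probability $P=q^{J-3}$.

**Step 5: Second moment.** The *level* of $(y,z)\in Z^2$ is the least $j\in\{2,\dots,J-2\}$ such that
$$\|y-z\|_\infty>e^{-(j-1/2)\ell/(2p)},$$
or $J-1$ if there is none. A pair of level $j\ge3$ is at distance at most $e^{-(j-3/2)\ell/(2p)}$. Since $\varrho=n^{-o(1)}$, the fraction of such pairs is at most
$$e^{-(j-3/2)\beta^2\ell/2+o(L)}. \tag{13}$$

Consider a pair of level $j\le J-2$ and a single ideal tree. Let $\mathrm{Sep}\in\mathcal F_{j\ell}$ be the event that $y$ and $z$ lie in different boxes of depth $j\ell$. Lemma 1(b) with $\varepsilon/3$ gives $\mathbb P(\mathrm{Sep}^c)\le n^{-c}$.

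Let $\Xi$ be the sum of the increments of $W(y)$ in blocks $3,\dots,J-1$ and those of $W(z)$ in blocks $j+1,\dots,J-1$. It involves $\nu=2J-4-j$ blocks. Conditioning on $\mathcal F_{j\ell}$ and using Lemma 1(a),
$$\mathbb E[e^{\theta\Xi};\mathrm{Sep}]\le e^{\nu\ell\psi(\theta)}.$$
Every increment is at most one, and $\theta\nu\ell=o(L)$, so
$$\mathbb E[e^{\theta\Xi};\mathrm{Sep}^c]\le e^{\theta\nu\ell}n^{-c}\le n^{-c/2}. \tag{14}$$
On $A(y)\cap A(z)$, the sum of $\Xi$ over the trees is at least $\nu\beta\ell\sqrt T$. Markov's inequality and $T=n^{o(1)}$ give
$$\mathbb P(A(y)\cap A(z))\le e^{-\nu\beta^2\ell}\big(e^{\nu\ell\psi(\theta)}+n^{-c/2}\big)^T=P^2\,e^{(j-2)\beta^2\ell/2+o(L)}. \tag{15}$$
The final bound also holds at level $J-1$, because the probability is at most $P=P^2q^{-(J-3)}$.

Let $N_Z$ count the points $z\in Z$ for which $A(z)$ occurs. By (13) and (15), each level $j\ge3$ contributes at most $e^{-\beta^2\ell/4+o(L)}$ to $\mathbb EN_Z^2/(\mathbb EN_Z)^2$.

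Level 2 needs a sharper estimate. Condition on the first $2\ell$ levels of all trees. If every tree separates $y$ and $z$, then $A(y)$ and $A(z)$ are independent and each has probability $P$. This case contributes at most $P^2$. For the remaining case, sum over a tree that fails to separate them, and replace its factor in (15) by (14). This contributes at most $Tn^{-c/2+o(1)}P^2$.

Altogether, $\mathbb EN_Z^2\le(1+n^{-c})(\mathbb EN_Z)^2$. Chebyshev's inequality gives $\mathbb P(N_Z=0)\le n^{-c}$. Hence, w.h.p., each of the $n^{o(1)}$ grids contains a point satisfying (12). By (U2), $|\bar W_{2\ell}|\le C_0\sqrt\varepsilon\,\Delta$ on all the grids. With (11), this proves (ii). ∎

### D. Proof of Theorem 2

**Lemma 4.** *If $x,y\in\Omega$ and $\|x-y\|_\infty\le r=(TL)^{-2}$, then $|m(x)-m(y)|=O(T^{-1/2})=o(\Delta)$.*

**Proof.** Put $w=y-x$ and $M=TL$. We couple a tree evaluated at $x$ with a second tree, marked by primes, evaluated at $y$.

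*Ideal paths.* Use the same features. Couple each pair of thresholds maximally, so that the second is the first translated by $w$. After a failure, continue independently. Until then, $B_j$ and $B'_j-w$ differ only at faces inherited from $[0,1]^p$, and by at most $r$. A side ending at such a face has length at least $\eta$. Each step thus fails with probability $O(r)$, and $\mu'_j=(1+O(r))\mu_j$.

Let $\tau=\sigma(M)$ for the first path. A failure occurs before $\tau$ with probability $O(rL)$. Apply Lemma 1(b) with $\varepsilon=1/4$ and $j=\lfloor d/2\rfloor$. Except with probability $n^{-c}$, we have $\tau\ge j$, and $B_j$ has no inherited face. Outside these events, $B'_\tau=B_\tau+w$. By the argument for (8), we may also assume that both isolation trees copy their paths to depth $\tau$, at a cost of $O(1/M)$ in probability.

*Samples.* Independently of the ideal paths, couple the $i$-th points of the two samples maximally, so that the second is the first translated by $w$. Given the paths, the expected number of unmatched points in $B_\tau$ and $B'_\tau$ is
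$$n\int_{B_\tau}|g(z)-g(z+w)|\,dz=O(r\mu_\tau).$$

If $\mu_\tau\le M$, there is no such point, except with probability $O(rM)$. We then grow the two subtrees as translates, and $h(x)=h'(y)$.

If $\mu_\tau>M$, both boxes are leaves of depth $D$. Except with probability $O(1/M)$, each holds at least $g_0\mu_\tau/2$ points. Since $|\kappa(i)-\kappa(j)|\le2|i-j|/\min(i,j)$, this case contributes $O(r)$ to $\mathbb E|h(x)-h'(y)|$.

The discarded events have total probability $O(1/M)$. By (2) and the Cauchy–Schwarz inequality, they contribute $O(\sqrt{L/M})=O(T^{-1/2})$. ∎

We now prove the three claims. We may assume $\varepsilon\le1/2$. The high-probability events used below do not depend on $\mathcal S$ or $\delta$.

(i) Feasibility and Theorem 1(i) give $m(x^*)\ge\delta-(1+\varepsilon)\Delta$.

For the other direction, move from $x^*$ straight toward $\hat x$ by $r/2$ in the maximum norm. The cost decreases by at least $cr$, with $c$ depending on the norm. For a small constant $c'$, the cube of side $c'r$ centered at the new point lies within distance $r$ of $x^*$, and hence in $\mathcal S$. All its points are cheaper than $x^*$ by at least $cr/2>1/n$. By optimality, $H<\delta$ on this cube.

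Theorem 1(ii), with $\varrho=c'r$ and accuracy $\varepsilon/2$, gives a point $z$ of the cube with
$$m(z)\le H(z)-(1-\varepsilon/2)\Delta<\delta-(1-\varepsilon/2)\Delta.$$
Lemma 4 then yields $m(x^*)\le\delta-(1-\varepsilon)\Delta$.

(ii) Condition on the first forest. By (i), the new score at $x^*$ must exceed its mean by $\Delta/2$. By (2) and Chebyshev's inequality, this has probability $O(L/(T\Delta^2))=O(1/L)$.

(iii) Here $\Delta\to\infty$. Choose $\eta'$ so that the complement of $\Omega'=[\eta',1-\eta']^p$ has mass at most $\alpha/2$ under $g$. By (2) applied to $\Omega'$, each of its points satisfies $H>2L+\Delta/4$ with probability $O(1/L)$. By Fubini's theorem and Markov's inequality, these points have mass less than $\alpha/2$ w.h.p. The assumption on $\delta$ then forces $\delta\le2L+\Delta/4$.

By Theorem 1(ii) and (2), every cube with side $r$ contains a point where $H\ge2L-O(1)+\Delta/2\ge\delta$. ∎

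### E. Proof of Theorem 3

Take $M$ and $k_0$ as in Section 3.4. The constants $c$ and $C$ below do not depend on $K$. Fix $x\in\Omega$, and let $v$ be its leaf. Let $\tau$ be the stopping time $\sigma(M)$ for the depth limit $D-k_0$, and put $Y=h(x)-W_\tau(x)$. By (2) and (9),
$$\mathbb EY=m(x),\qquad \mathbb E(Y-2L)^2=O(L).$$
The following three properties hold outside an event of probability $CM^{-c}$.

1. *The isolation tree copies the path to $B_{\tau+k_0}$.* By Lemma 1(c), we may assume $\mu_\tau\ge M^{3/4}$. Since $\mathbb E\min(U,1-U)^{-1/2}<3$, Markov's inequality gives
$$\mathbb P\big(\mu_\tau/\mu_{\tau+k_0}\ge M^{1/2}\big)\le3^{k_0}M^{-1/4}\le M^{-1/8}.$$
Outside this event, $\tau+k_0\le\sigma(M^{1/4})$, and (8) applies. In particular, $v^\circ$ has depth $\tau$ and box $B_\tau$, and $z_v\in B_{\tau+k_0}$.

2. *Expression (4) equals $Y+O(M^{-c})$.* At each step, each side shrinks by a factor whose conditional mean is at most $1-\frac1{4p}$. Side $i$ of $B_\tau$ is at most $V_\tau^2\min(a_{i\tau},b_{i\tau})$, and $\mathbb EV_\tau^{1/2}\le C$. Apply Markov's inequality to the shrinkage over $k_0$ steps and to $V_\tau$. It lets us assume that side $i$ of $B_{\tau+k_0}$ is at most $M^{-c}\min(a_{i\tau},b_{i\tau})$ for all $i$. Replacing $x$ by $z_v$ then changes $\Phi(B_\tau,\cdot)$ and $\Phi(B_0,\cdot)$ by $O(M^{-c})$.

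3. *$|Y-2L|\le C\log M$.* By Lemma 2, $Y-2L=R+W_\sigma-W_\tau$, and we may assume $|R|\le C\log M$. If $\tau=D-k_0$, then $\sigma-\tau\le k_0$. Otherwise $\mu_\tau\le M$, and by (6) we may assume $\sigma-\tau\le C\log M$. By Chernoff's bound, the first $\lceil C\log M\rceil$ variables $\xi_j$ after time $\tau$ sum to $O(\log M)$, except with probability $1/M$.

For large $K$, the clipping is inactive when these properties hold. On the exceptional event, we use the clipping bound and the Cauchy–Schwarz inequality. Since $\log M=o(L)$,
$$|\mathbb E\tilde h(x)-m(x)|\le CM^{-c}+C\big(\sqrt L+K\log M\big)M^{-c/2}=O(1/T),$$
provided that $K\ge2/c$.

The corrected coefficients lie in an interval of length $2K\log M=O(\log(TL))$. Take the grid $G$ of Lemma 3 with $s=p$. Hoeffding's inequality and a union bound give, w.h.p.,
$$\max_G|\tilde H-m|=O\big(\log(TL)\sqrt{L/T}\big).$$
Since $\tilde H(x)$ depends only on the leaves containing $x$, Lemma 3 extends the bound to $\Omega$. ∎

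## References

Arlot, S. and Genuer, R. Analysis of purely random forests bias. arXiv:1407.3939, 2014.

Cortes, D. Isolation forests: looking beyond tree depth. arXiv:2111.11639, 2021.

Dembo, A. and Zeitouni, O. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

Devroye, L. A note on the height of binary search trees. *Journal of the ACM*, 33(3):489–498, 1986.

Devroye, L. Applications of the theory of records in the study of random trees. *Acta Informatica*, 26:123–130, 1988.

Forel, A., Parmentier, A., and Vidal, T. Don't explain noise: Robust counterfactuals for randomized ensembles. arXiv:2205.14116, 2022.

Henderson, S. and Glynn, P. Approximating martingales for variance reduction in Markov process simulation. *Mathematics of Operations Research*, 27(2):253–271, 2002.

Jain, S., Seth, A., and Tomar, Y. Corrected mean depths and pairwise score fluctuations in isolation trees. arXiv:2611.41656, 2026.

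Khouna, A., Emine, Y., Ferry, J., and Vidal, T. Optimal counterfactual search in tree ensembles: A study across modeling and solution paradigms. arXiv:2605.06561, 2026.

Kistler, N. Derrida's random energy models: From spin glasses to the extremes of correlated random fields. In *Correlated Random Systems: Five Different Methods*, Lecture Notes in Mathematics 2143. Springer, 2015.

Liu, F., Ting, K., and Zhou, Z.-H. Isolation forest. In *IEEE International Conference on Data Mining*, pp. 413–422, 2008.

Morales, F., Ramírez, J., and Ramos, E. A mathematical assessment of the isolation tree method for outliers detection in big data. arXiv:2004.04512, 2020.

Parmentier, A. and Vidal, T. Optimal counterfactual explanations in tree ensembles. In *International Conference on Machine Learning*, 2021. arXiv:2106.06631.

Pelletier, B. On the statistical properties of the isolation forest anomaly detection method. *Electronic Journal of Statistics*, 18(2):4322–4381, 2024.

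Scornet, E. On the asymptotics of random forests. *Journal of Multivariate Analysis*, 146:72–83, 2016.

Smith, J. and Winkler, R. The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Science*, 52(3):311–322, 2006.

Zheng, Q.-C., Zhang, S.-Q., Lyu, S.-H., Jiang, Y., and Zhou, Z.-H. Theoretical investigation on inductive bias of isolation forest. arXiv:2505.12825, 2025.
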